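# A Short Analysis of the Market Discovery Algorithm for Rank-Based Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The market discovery algorithm of van Ryzin and Vulcano (2015) estimates a distribution over preference rankings by generating one ranking at a time. We give an elementary proof of its supporting theory, based on a single identity for the Lagrangian. When arrivals are observed and every transaction is compatible with some ranking, the identity and one derivative yield strong duality, the test for an improving ranking, and uniqueness of the fitted transaction probabilities. Finite convergence to a global optimum follows, provided that the initial rankings explain the data, each step is solved exactly, and there is no early stopping. Evaluated at the empirical frequencies, the same identity proves consistency when the model is correct and each offer set in use has positive limiting frequency. We also show that deciding whether an improving ranking exists is NP-hard already at the first iteration from the independent demand model.

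*Keywords*: rank-based choice models; maximum likelihood; column generation; duality; mixture models

## 1. Introduction

A retailer's records show what each customer was offered and what she bought. They do not show how she ranked the alternatives. A rank-based choice model treats this ranking as a latent customer type and describes the market by a probability distribution over types. Because the number of types is factorial in the number of products, the likelihood cannot usually be maximized by listing them all.

Van Ryzin and Vulcano (2015), henceforth VRV, address this with their *market discovery* algorithm. It fits a small set of types, uses dual information to find a type that improves the fit, and repeats. Their central result is that this method is correct: the estimation problem satisfies strong duality, a simple test identifies improving types, and the procedure ends at a global optimum (their Proposition 1 and §4.3). They also establish uniqueness of the fitted probabilities, consistency, and NP-hardness of the search for a new type. Since their paper labels none of these a theorem, we prove all of them.

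VRV first verify a constraint qualification, by a case analysis on the corners of a hypercube. They then invoke the strong duality theorem of convex programming, pass from saddle points to Karush–Kuhn–Tucker (KKT) conditions, and solve for the multipliers. Uniqueness and consistency are separate results.

In this paper, we replace these steps with one algebraic identity, equation (4) below. It compares the Lagrangian with the log-likelihood of an arbitrary positive reference vector, which need not be feasible. Taking the fitted probabilities as the reference proves optimality, uniqueness, and strong duality at once. Taking the empirical frequencies proves consistency. No constraint qualification, separating hyperplane, KKT theorem, or general asymptotic theory of maximum likelihood is needed.

We review earlier work in §2. The model, the identity, and the properties of the estimator appear in §3. We analyze the algorithm and its complexity in §4, treat censored demand in §5, and conclude in §6. The proofs are in the appendix.

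## 2. Literature Review

Rank-based choice models go back to Block and Marschak (1960). Farias et al. (2013) estimate them by a robust approach, and VRV by maximum likelihood. Van Ryzin and Vulcano (2017) give an expectation–maximization method for a fixed set of types. Méndez-Díaz et al. (2019) and Costa et al. (2026) develop faster ways to find a new type, and the latter again derive the entering test from the KKT conditions. For least squares fitting, Chang et al. (2026) note that convergence of column generation follows from Frank–Wolfe theory. For the likelihood, Ho-Nguyen and Kılınç-Karzan (2017) show that the curvature constant in the usual Frank–Wolfe bound can be infinite.

The work closest to our argument concerns mixture models. Lindsay (1983) develops the gradient characterization, uniqueness of fitted values, and duality for mixture likelihoods through convex geometry. The gradient characterization by itself has a well-known proof of a few lines, using a directional derivative and concavity; see Polyanskiy and Wu (2020, §2) and, for log-optimal portfolios, Cover and Thomas (2006, §16.2). Our derivative step is theirs, and we do not claim to shorten the proof of that characterization alone. Our simplification concerns the theory built around it. We keep the exact remainder in the concavity inequality and drop all feasibility requirements, so that one calculation also gives duality, uniqueness, and consistency. The remainder is the familiar Itakura–Saito divergence, a special case of the divergences of Bregman (1967). Comparing a multinomial fit with the empirical frequencies is also a classical idea (Rao 1957).

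On complexity, VRV reduce the maximum independent set problem to type discovery, and Jagabathula and Rusmevichientong (2019) show that computing the best fit by a distribution over rankings is intractable in the worst case. We use VRV's idea of encoding independent sets. We add no-purchase observations so that both the weights and the threshold in the hard instance are the ones the algorithm itself produces.

## 3. Problem Description

### 3.1. Model Basics

The alternatives are $\mathcal N=\{0,1,\dots,n\}$, where $0$ means no purchase. A *type* is a nonempty ordered list of distinct products from $\{1,\dots,n\}$. Offered a set $S$ containing $0$, a customer buys the first product on her list that lies in $S$, and chooses $0$ if there is none. We index the types by $k=1,\dots,K$. The $n$ singleton lists form the *independent demand model*.

In each of $T$ periods, a customer arrives with probability $\lambda\in(0,1)$, and her type is drawn from a distribution $\mathbf x$. We write $\mathbb P(j\mid S,\mathbf x)$ for the total mass of the types that choose $j$ from $S$. Until §5, arrivals are observed. Let $m\ge1$ be their number, and let $(j_t,S_t)$, $t=1,\dots,m$, be the corresponding choices and offer sets.

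Set $a_{tk}=1$ if type $k$ chooses $j_t$ from $S_t$, and $a_{tk}=0$ otherwise. In the first case we say that $k$ *explains* transaction $t$. Let $A=(a_{tk})$, with columns $\mathbf a_k$. We assume that $A$ has no zero row. This assumption is also needed in VRV, since without it the likelihood vanishes identically.

### 3.2. Formulation of the Estimation Problem

The likelihood is $\lambda^m(1-\lambda)^{T-m}\prod_t(A\mathbf x)_t$, so the maximum likelihood estimate (MLE) of the arrival rate is $\lambda^*=m/T$. Put $\mathcal L(\mathbf y)=\sum_t\log y_t$, with $\log0=-\infty$. It remains to solve

$$
\mathcal L^*=\max\Big\{\mathcal L(\mathbf y):\ \mathbf x,\mathbf y\ge0,\ \ \sum_kx_k=1,\ \ A\mathbf x=\mathbf y\Big\}.\tag{1}
$$

The Lagrangian and the dual problem are

$$
\phi(\mathbf x,\mathbf y,\beta,\boldsymbol\mu)=\mathcal L(\mathbf y)+\beta\Big(\sum_kx_k-1\Big)+\boldsymbol\mu^{\mathsf T}(A\mathbf x-\mathbf y),\tag{2}
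$$

$$
\min_{\beta\in\mathbb R,\ \boldsymbol\mu\in\mathbb R^m}\Theta(\beta,\boldsymbol\mu),\qquad\text{where }\ \Theta(\beta,\boldsymbol\mu)=\sup_{\mathbf x,\mathbf y\ge0}\phi(\mathbf x,\mathbf y,\beta,\boldsymbol\mu).\tag{3}
$$

### 3.3. Theoretical Properties of the MLE

For a vector $\mathbf z\in\mathbb R^m$ with positive entries, let $1/\mathbf z$ be the vector of reciprocals, and define the *score* of type $k$ as

$$
s_k(\mathbf z)=\sum_t\frac{a_{tk}}{z_t}.
$$

Let $h(u)=u-1-\log u$, with $h(0)=\infty$. This function decreases strictly on $[0,1]$, vanishes at $1$, and increases strictly on $[1,\infty)$. For all $\mathbf x,\mathbf y\ge0$ and $\mathbf z>0$,

$$
\boxed{\ \mathcal L(\mathbf z)-\phi(\mathbf x,\mathbf y,-m,1/\mathbf z)=\sum_th\Big(\frac{y_t}{z_t}\Big)+\sum_kx_k\big(m-s_k(\mathbf z)\big).\ }\tag{4}
$$

Indeed, both sides expand to

$$
\mathcal L(\mathbf z)-\mathcal L(\mathbf y)+\sum_t\frac{y_t}{z_t}-m+m\sum_kx_k-\sum_kx_ks_k(\mathbf z).
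$$

If no score exceeds $m$, every term on the right of (4) is nonnegative. This gives the main result.

**Proposition 1.** *Let $A$ be any $0$–$1$ matrix with $m$ rows, none of them zero. Then problem (1) attains a finite optimum, and the following hold.*

(a) *A feasible pair $(\bar{\mathbf x},\bar{\mathbf y})$ is optimal if and only if $\bar{\mathbf y}>0$ and $s_k(\bar{\mathbf y})\le m$ for all $k$.*

(b) *All optimal pairs have the same vector $\mathbf y^*$.*

(c) *The dual problem (3) has value $\mathcal L^*$, attained at $(\beta,\boldsymbol\mu)=(-m,1/\mathbf y^*)$.*

(d) *A pair $(\bar{\mathbf x},\bar{\mathbf y})\ge0$ solves (1) and $(\bar\beta,\bar{\boldsymbol\mu})$ solves (3) if and only if they form a saddle point, that is,*

$$
\phi(\mathbf x,\mathbf y,\bar\beta,\bar{\boldsymbol\mu})\le\phi(\bar{\mathbf x},\bar{\mathbf y},\bar\beta,\bar{\boldsymbol\mu})\le\phi(\bar{\mathbf x},\bar{\mathbf y},\beta,\boldsymbol\mu)\quad\text{for all }\mathbf x,\mathbf y\ge0\text{ and all }\beta,\boldsymbol\mu.\tag{5}
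$$

Parts (c) and (d) are VRV's Proposition 1, and part (a) gives their entering condition (10). Part (b) contains their Proposition 2, which assumes that every pair $(j,S)$ is observed. Under that assumption, $\mathbf y^*$ lists all the choice probabilities.

The empirical choice frequencies may not come from any distribution over types. Nevertheless, their scores never exceed $m$, because a type makes only one choice from each offer set. Using them as $\mathbf z$ in (4) yields VRV's Corollary 1.

**Corollary 1.** *Suppose that in each period, given the past and the current offer set, a customer arrives with probability $\lambda$ and has type distribution $\mathbf x^\circ$. Suppose also that, almost surely, each set $S$ that is ever offered has a limiting frequency $q_S>0$. Then, almost surely as $T\to\infty$, we have $\lambda^*\to\lambda$ and*

$$
\mathbb P(j\mid S,\mathbf x^*)\to\mathbb P(j\mid S,\mathbf x^\circ)
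$$

*for every such $S$, every $j\in S$, and every sequence of optimal solutions $\mathbf x^*$.*

In particular, the fitted values $y_t^*=(A\mathbf x^*)_t=\mathbb P(j_t\mid S_t,\mathbf x^*)$ are consistent.

## 4. Estimation Procedure

### 4.1. Discovering New Types

Call a set $J$ of types *compatible* if each transaction is explained by a member of $J$. Starting from a compatible set $J=J_0$, the algorithm alternates two steps.

1. *Estimation.* Solve (1) using only the columns in $J$, and let $\bar{\mathbf y}$ be the fitted vector.
2. *Discovery.* If some type $k\notin J$ has $s_k(\bar{\mathbf y})>m$, add any such type to $J$. Otherwise, stop.

**Proposition 2.** *If $J_0$ is compatible and both steps are solved exactly, then each added type strictly increases the maximized likelihood. The algorithm stops after at most $K-|J_0|$ additions, at a global optimum of (1).*

This is the convergence result of VRV's §4.3. Like theirs, it concerns the algorithm without the statistical early stopping rule used in their implementation.

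**Illustrative Example.** Take $n=2$ and the transactions $(1,\{0,1,2\})$, $(2,\{0,2\})$, and $(0,\{0,2\})$, so that $m=3$. The best independent demand model puts masses $2/3$ and $1/3$ on the lists $(1)$ and $(2)$. Table 1 shows that the list $(1,2)$ enters. Equal masses on $(1)$ and $(1,2)$ then leave no score above $3$, so they are optimal.

**Table 1. Scores in the Illustrative Example**

| Type | $(1)$ | $(2)$ | $(1,2)$ | $(2,1)$ |
|---|---|---|---|---|
| Transactions explained | 1, 3 | 2 | 1, 2 | 2 |
| Score at $\bar{\mathbf y}=(2/3,1/3,2/3)$ | 3 | 3 | 4.5 | 3 |
| Score at $\bar{\mathbf y}=(1,1/2,1/2)$ | 3 | 2 | 3 | 2 |

The list $(2)$ remains in $J$ with zero mass and a score below $m$. Thus the equality in VRV's condition (9) should be an inequality for types of zero mass. Their conclusions are unaffected.

### 4.2. Complexity of the Type Discovery Subproblem

Given transactions and weights $\mu_t>0$, the *type discovery subproblem* is to maximize $\sum_t\mu_ta_{tk}$ over all types $k$. The algorithm uses the weights $\mu_t=1/\bar y_t$.

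**Proposition 3.** *The type discovery subproblem is strongly NP-hard, even with equal weights. Moreover, when $J_0$ consists of the $n$ singleton lists and is compatible, it is NP-hard to decide whether the algorithm adds any type.*

The first assertion contains VRV's Proposition 3. By Proposition 1(a), the second says that it is NP-hard to decide whether any rank-based model has a higher likelihood than the best independent demand model.

## 5. Extension: Censored Demand

Suppose now that only sales are recorded. Index the rows of $A$ by all $T$ periods, with $j_t=0$ when there is no sale. The probability of the outcome in period $t$ is

$$
g_t=\lambda(A\mathbf x)_t+(1-\lambda)\mathbf 1\{j_t=0\},
$$

and we maximize $\sum_t\log g_t$ over distributions $\mathbf x$ and $\lambda\in[0,1]$. This objective need not be quasi-concave, and VRV treat it heuristically.

A period without an arrival, however, looks like a visit by a customer who never buys. We therefore add a column $a_{t0}=\mathbf 1\{j_t=0\}$ and substitute

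$$
v_0=1-\lambda,\qquad v_k=\lambda x_k\quad(k\ge1).\tag{6}
$$

We claim no novelty for (6); we recall a substitution of this kind from van Ryzin and Vulcano (2017).

**Corollary 2.** *Suppose that there is at least one sale and that $J_0$ explains every sale. Run the exact algorithm of §4.1 on the augmented matrix, with $m=T$ and initial set $J_0\cup\{0\}$. It stops at a vector $\mathbf v^*$ for which $\lambda^*=1-v_0^*$ and $x_k^*=v_k^*/\lambda^*$ globally maximize the censored likelihood.*

## 6. Conclusions

By identity (4), any positive vector whose scores are at most $m$ bounds the likelihood from above, with an explicit remainder. The optimal fit is one such vector, which gives duality, uniqueness, and the correctness of market discovery. The vector of empirical frequencies is another, which gives consistency. What remains difficult is computing the largest score, and Proposition 3 shows that this difficulty can arise at the first iteration.

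## Appendix. Proofs of Technical Results

Beyond elementary calculus and the existence of maxima of continuous functions on compact sets, we use two published facts. Neither is needed for Propositions 1 and 2.

- *Strong law.* If $D_1,D_2,\dots$ are uniformly bounded martingale differences, then $T^{-1}\sum_{\tau\le T}D_\tau\to0$ almost surely (Hall and Heyde 1980, Chapter 2).
- *Independent set.* Given a graph $G$ and an integer $r$, it is NP-complete to decide whether the largest size $\alpha(G)$ of an independent set exceeds $r$ (Garey and Johnson 1979).

### Proof of Proposition 1

The product $\prod_t(A\mathbf x)_t$ is continuous on the simplex and positive at the uniform distribution. Hence (1) attains a finite optimum, and every optimal pair $(\bar{\mathbf x},\bar{\mathbf y})$ has $\bar{\mathbf y}>0$. Moving a fraction $\epsilon$ of the mass of an optimal solution to type $k$ cannot increase the likelihood, so

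$$
0\ge\frac{d}{d\epsilon}\,\mathcal L\big((1-\epsilon)\bar{\mathbf y}+\epsilon\mathbf a_k\big)\Big|_{\epsilon=0}=s_k(\bar{\mathbf y})-m.
$$

Conversely, let $(\bar{\mathbf x},\bar{\mathbf y})$ be feasible, with $\bar{\mathbf y}>0$ and no score above $m$. Identity (4) with $\mathbf z=\bar{\mathbf y}$ gives

$$
\phi(\mathbf x,\mathbf y,-m,1/\bar{\mathbf y})\le\mathcal L(\bar{\mathbf y})\quad\text{for all }\mathbf x,\mathbf y\ge0,\quad\text{with equality only if }\mathbf y=\bar{\mathbf y}.\tag{7}
$$

On feasible pairs, the left side is $\mathcal L(\mathbf y)$, which proves (a) and (b). Over all pairs, (7) gives $\Theta(-m,1/\mathbf y^*)\le\mathcal L^*$. Since $\Theta(\beta,\boldsymbol\mu)\ge\phi(\mathbf x^*,\mathbf y^*,\beta,\boldsymbol\mu)=\mathcal L^*$ for all $(\beta,\boldsymbol\mu)$, this proves (c).

For (d), suppose first that both pairs are optimal. The last two expressions in (5) then equal $\mathcal L^*$, and the first is at most $\Theta(\bar\beta,\bar{\boldsymbol\mu})=\mathcal L^*$.

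Now suppose that (5) holds. By its first inequality, the middle expression equals $\Theta(\bar\beta,\bar{\boldsymbol\mu})\ge\mathcal L^*$, so $\mathcal L(\bar{\mathbf y})$ is finite. By its second, the affine function $\phi(\bar{\mathbf x},\bar{\mathbf y},\cdot,\cdot)$ has a minimum. Its slope is therefore zero, which means that $(\bar{\mathbf x},\bar{\mathbf y})$ is feasible. Thus $\mathcal L^*\ge\mathcal L(\bar{\mathbf y})=\Theta(\bar\beta,\bar{\boldsymbol\mu})\ge\mathcal L^*$, and both pairs are optimal. ∎

### Proof of Corollary 1

Write $p_{jS}=\mathbb P(j\mid S,\mathbf x^\circ)$ and $p^*_{jS}=\mathbb P(j\mid S,\mathbf x^*)$. Let $N_{jS}$ count the transactions $(j,S)$, let $N_S=\sum_jN_{jS}$, and let $f_{jS}=N_{jS}/N_S$ when $N_S>0$. The strong law, applied to

$$
D_\tau=\mathbf 1\{S\text{ is offered in period }\tau\}\big(\mathbf 1\{\text{a customer arrives in period }\tau\text{ and chooses }j\}-\lambda p_{jS}\big),
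$$

gives $N_{jS}/T\to\lambda q_Sp_{jS}$ almost surely. There are finitely many pairs $(j,S)$, so $m/T\to\lambda$ and $f_{jS}\to p_{jS}$. Almost surely, no pair with $p_{jS}=0$ is ever observed.

Set $z_t=f_{j_tS_t}>0$. If type $k$ chooses $j$ from $S$, the transactions with offer set $S$ contribute $N_{jS}/f_{jS}=N_S$ to its score, or zero if $N_{jS}=0$. Hence $s_k(\mathbf z)\le\sum_SN_S=m$. By (4) and the optimality of $\mathbf y^*$,

$$
\sum_th(y_t^*/z_t)\le\mathcal L(\mathbf z)-\mathcal L(\mathbf y^*)\le\mathcal L(\mathbf z)-\mathcal L(A\mathbf x^\circ).
$$

Dividing by $T$ and grouping by observed pairs gives

$$
\sum_{(j,S)}\frac{N_{jS}}T\,h\Big(\frac{p^*_{jS}}{f_{jS}}\Big)\le\sum_{(j,S)}\frac{N_{jS}}T\log\frac{f_{jS}}{p_{jS}}\longrightarrow0.
$$

All terms on the left are nonnegative. If $p_{jS}>0$, the weight $N_{jS}/T$ has a positive limit, so $h(p^*_{jS}/f_{jS})\to0$ and hence $p^*_{jS}\to p_{jS}$. For each $S$ these limits sum to one, so the remaining $p^*_{jS}$ tend to zero. ∎

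### Proof of Proposition 2

By Proposition 1(a) applied to the columns in $J$, we have $\bar{\mathbf y}>0$, and no type in $J$ has a score above $m$. If a type $k$ enters, the same statement applied to $J\cup\{k\}$ shows that $\bar{\mathbf y}$ is no longer optimal, so the likelihood strictly increases. At most $K-|J_0|$ types can enter. At termination, no type inside or outside $J$ has a score above $m$, and Proposition 1(a) applied to all columns gives global optimality. ∎

### Proof of Proposition 3

Let $G$ be a graph on $\{1,\dots,n\}$, where we may assume $n\ge2$ and $1\le r\le n$. For each vertex $i$, create a block of $r$ transactions:

- one purchase of $i$, from the offer set consisting of $0$, $i$, and the neighbors of $i$;
- $r-1$ no-purchases, from the offer set $\mathcal N\setminus\{i\}$.

There are $m=nr\le n^2$ transactions.

The singleton list $(i)$ explains exactly block $i$. Equal masses on the singletons therefore give $\bar y_t=1/n$ for all $t$, and each singleton has score $nr=m$. By Proposition 1(a) and (b), this is the fitted vector at the first iteration, and all its weights equal $n$.

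A list with at least two products buys from every set $\mathcal N\setminus\{i\}$, so it explains none of the no-purchases. The purchases it explains form an independent set, because two adjacent vertices cannot each precede the other. Conversely, a list of the vertices of an independent set explains the purchase of each of them. Hence

$$
\max_ks_k(\bar{\mathbf y})=n\max\{r,\alpha(G)\},
$$

which exceeds $m$ if and only if $\alpha(G)>r$. All numbers in the construction are polynomially bounded, so both assertions follow. ∎

### Proof of Corollary 2

Substitution (6) maps the feasible pairs $(\mathbf x,\lambda)$ onto the simplex in $\mathbb R^{K+1}$, and $g_t=\sum_{k\ge0}a_{tk}v_k$. The censored problem is thus problem (1) for the augmented matrix, for which $J_0\cup\{0\}$ is compatible. Proposition 2 yields a global maximizer $\mathbf v^*$. Since a sale occurred, $v_0^*<1$, so (6) can be inverted at $\mathbf v^*$. ∎
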